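\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lt}[1]{[\![#1]\!]}

\begin{document}
\title{\LARGE\bf Optimal Accuracy of Finite-Power Density Control for Heterogeneous Strict-Feedback Stochastic Systems on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how accurately $N$ noisy systems with bounded average power can hold a prescribed density. The systems are strict-feedback chains of different lengths with smooth, bounded, state-dependent noise. Their positions lie on the $d$-dimensional torus, and the target is smooth and positive. We measure the long-run mean-square error of the empirical measure in the Fourier modes up to frequency $K$. For nondegenerate position noise and any fixed, sufficiently large power budget, we find the smallest error over all causal controls. The upper and lower bounds match up to constants, uniformly in $N$, $K$ and the composition of the population. If all chains have length $r$ and $K$ is fixed, the optimal error is of order $N^{-2r/(2r-1)}$, whereas independent systems cannot improve on $N^{-1}$. This advantage ends when $K$ reaches $N^{1/(d+4r-2)}$. The optimal order is attained by an explicit backstepping design combined with a dynamic density feedback. For chains of equal length and $K\le N^{1/(d+4r)}$, we also find the optimal error when the noise first enters at a later stage. The results are applied to mobile robots.
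\end{abstract}

\section{Introduction}
Density control specifies the task of a large group of robots by a target distribution of their positions \cite{survey}. The design is usually carried out on a mean-field equation. A real group, however, is finite, its members have inertia and differ from one another, and their power is limited. In this work, we ask how close such a group can stay to its target.

Density feedback is well understood for first-order integrators at the mean-field level; see, e.g., \cite{transport}. Zheng, Han and Lin \cite{source} extended it to heterogeneous strict-feedback stochastic systems by backstepping. Their estimate concerns a mean-field model and has residual terms that are set by design parameters and do not decrease with $N$. Later mean-field work includes ultimate bounds for heterogeneous populations, reviewed in \cite{dibernardo}, and finite-horizon steering of inertial swarms \cite{bridge}.

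For finite populations, Kalise, Moschen and Pavliotis \cite{kalise} proved that a feedback of empirical moments keeps interacting first-order agents, started near the target, within the sampling error for exponentially long times. The closest work to ours is that of Munoz \cite{munoz} on first-order mean-field control with Wasserstein-Lipschitz costs. He showed that in dimension one cooperating particles outperform independent samples, and found the sharp exponent $4/7$ for the convergence of the value functions. There, damping $K$ frequencies costs energy $K^3/N$, which corresponds to the case $d=r=1$ of the threshold below. These finite-population results do not cover higher-order systems, in which the input cannot act directly against the position noise.

We consider $N$ strict-feedback systems on the torus, of which $N_r$ have $r$ stages. Under nondegenerate position noise and a fixed, sufficiently large power budget, we prove that the optimal mean-square error up to frequency $K$ has order
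\begin{equation}\label{eq:law}
\frac{K^d}{N}\min\Big\{1,\ \min_{r:N_r>0}\Big(\frac{NK^{d+4r-2}}{N_r^2}\Big)^{\frac1{2r-1}}\Big\}.
\end{equation}
The first factor is the sampling error, and the second is the benefit of cooperation. The formula comes from a balance. During a short time $\tau$, noise changes the density by $(K^{d+2}\tau/N)^{1/2}$, while the chains of length $r$ can change it by $K\tau^rN_r/N$. Such balances are familiar from linear cheap control \cite{cheap}. Here the outputs are nonlinear, their number may grow with $N$, and feedback correlates all the systems.

Our contribution includes: 1) an explicit controller that attains \eqref{eq:law}; 2) a matching lower bound for all causal controls, including centralized ones with full information; and 3) the corresponding law for noise that first enters at a later stage, for chains of equal length $r$ and $K\le N^{1/(d+4r)}$.

Section \ref{sec:pre} collects the tools, and Section \ref{sec:prob} states the problem. Section \ref{sec:design} presents and analyzes the controller. Section \ref{sec:opt} proves the lower bound and our main results, Theorems \ref{thm:main} and \ref{thm:deg}. Section \ref{sec:robots} treats mobile robots.

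\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Let $\Omega=\mathbb R^d/\mathbb Z^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $q'=q/(q-1)$. The Fourier projection onto the frequencies $|k|_\infty\le L$ is $\Pi_L$. An integer $K\ge1$ is given, and $\mathcal T$ is the space of real trigonometric polynomials with frequencies $0<|k|_\infty\le K$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, never depend on $K$, $N$ or the numbers $N_r$.

\subsection{Trigonometric polynomials}
Let $J\ge0$ be the Fej\'er kernel, with Fourier coefficients $\prod_a(1-|k_a|/(K+1))_+$. Put $\omega(x)=\prod_aK(1+K|x_a|)^{-2}$ on $[-\frac12,\frac12]^d$. The following facts are classical \cite{grafakos}. For $|h|\le1/K$,
\begin{equation}\label{eq:kernel}
\begin{gathered}
\|\omega\|_1\lesssim1,\qquad\omega(x+h)\lesssim\omega(x),\\
|\nabla J|\lesssim K\omega,\qquad\omega\lesssim\omega*J.
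\end{gathered}
\end{equation}
If $\psi=\Pi_{2K}\psi$ and $|h|\le1/K$, convolution with a smooth reproducing kernel gives
\begin{equation}\label{eq:bern}
\begin{gathered}
|\partial^\alpha\psi(x+h)|\lesssim K^{|\alpha|}(\omega*|\psi|)(x),\\
\|\psi\|_\infty\lesssim K^{d/q}\|\psi\|_q.
\end{gathered}
\end{equation}

For a linear functional $e$ on $\mathcal T$, define $\Gamma e\in\nabla\mathcal T$ by $\int\Gamma e\cdot\nabla\phi=e(\phi)$ for all $\phi\in\mathcal T$. Then $\Gamma e(x)=e(\phi_x)$, where $\phi_x\in\mathcal T^d$ has Fourier coefficients of modulus $1/(2\pi|k|)$. A measure $e$ of mass zero satisfies $\|\Pi_Ke\|_2\lesssim K\|\Gamma e\|_2$. The orthogonal projection onto $\nabla\mathcal T$ is composed of Riesz transforms and $\Pi_K$, so it is bounded on $L^{q'}$ uniformly in $K$ for $1<q<\infty$. By duality,
\begin{equation}\label{eq:dual}
\|\Gamma e\|_q\lesssim\sup\{e(\phi):\phi\in\mathcal T,\ \|\nabla\phi\|_{q'}\le1\}.
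\end{equation}

\subsection{Probabilistic tools}
Rosenthal's inequality \cite{rosenthal} states that, for independent centered $\xi_i$ and $m\ge2$,
\[
\E\Big|\sum_i\xi_i\Big|^m\le C_m\Big(\sum_i\E\xi_i^2\Big)^{m/2}+C_m\sum_i\E|\xi_i|^m.
\]

We also use the stationary case of the superposition principle \cite[Theorem 2.5]{trevisan}. Let $L$ be a diffusion operator on a Euclidean space whose Borel coefficients are integrable with respect to a probability measure $\pi$. If $\int Lf\,d\pi=0$ for all $f\in C_c^\infty$, then on each finite interval the martingale problem for $L$ has a continuous solution with all marginals equal to $\pi$. Embedding $\Omega$ in $\mathbb R^{2d}$ extends this to $\Omega\times\mathbb R^n$.

\section{Problem formulation}\label{sec:prob}
The $i$-th system has length $r_i\in\{1,\dots,R\}$ and obeys
\begin{equation}\label{eq:sys}
dz_l^i=z_{l+1}^i\,dt+g_l^i(z_0^i,\dots,z_l^i)\,dW^i,\quad0\le l<r_i.
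\end{equation}
Here $x^i:=z_0^i\in\Omega$ is the position, the other stages lie in $\mathbb R^d$, and $u^i:=z_{r_i}^i$ is the input. The $W^i$ are independent Wiener processes of a fixed dimension. Initial states are deterministic and arbitrary. Throughout, the $g_l^i$ are smooth, and they and each of their derivatives are bounded uniformly in $i$. The target density $p_*$ is smooth and positive.

We say that \emph{the noise enters at stage $j$} if, for all $i$, we have $r_i>j$, $g_l^i=0$ for $l<j$, and $g_j^i(g_j^i)^T\succeq\sigma^2\,\mathrm{Id}$ with a fixed $\sigma>0$. Constants may depend on $d$, $R$, $p_*$, $\sigma$ and the bounds on the $g_l^i$.

A control is any process $(u^i)$ with $\E\int_0^T|u^i|^2dt<\infty$ for all $T$ that is progressively measurable for a filtration $(\mathcal F_t)$ in which $(W^1,\dots,W^N)$ is a Wiener process. Write
\[
\mu=\frac1N\sum_i\delta_{x^i},\qquad
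\langle\xi\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\E\xi(t)\,dt.
\]
Let $N_r=\#\{i:r_i=r\}$. A control has \emph{power at most $B$} if
\begin{equation}\label{eq:budget}
\Big\langle\sum_{i:r_i=r}\ \sum_{l=1}^r|z_l^i|^2\Big\rangle\le BN_r\quad\text{for every }r.
\end{equation}

\begin{problem}[Optimal density control]
Find the order of the infimum $\mathcal E_*$ of
\[
\mathcal E=\big\langle\|\Pi_K(\mu-p_*)\|_2^2\big\rangle
\]
over controls of power at most $B$, and a control attaining it.
\end{problem}

\begin{remark}
The chains \eqref{eq:sys} are those of \cite{source}. We allow the first stages to differ as well. On the other hand, we take time-independent coefficients and a torus in place of a reflecting domain. The controller knows the model and may depend on $K$.
\end{remark}

\section{Backstepping density control}\label{sec:design}
We first give each system a reference model whose position has exactly the law $p_*$. The models are independent, and each system tracks its own. One class of systems then makes small deviations from its models to cancel the sampling error of the whole population.

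\subsection{Reference models}
We apply the backstepping recursion \cite{deng} to an invariant density. Completing a drift so that a given law is invariant is a standard idea in sampling \cite{ma}; see \cite{chen} for the linear Gaussian control problem. Let $\mathcal P$ be the class of smooth functions that, like each of their derivatives, have polynomial growth, with bounds uniform in $i$.

\begin{lemma}\label{lem:model}
There are feedbacks $b^i\in\mathcal P$ and independent stationary processes $y^i$, driven by $W^i$, that solve \eqref{eq:sys} with input $y_{r_i}^i=b^i(y^i)$ and satisfy $y_0^i\sim p_*$. All conditional moments of $y_1^i,\dots,y_{r_i}^i$ given $y_0^i$ are uniformly bounded.
\end{lemma}
\begin{proof}
Drop $i$, and let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. For the first $l$ stages we construct an input $b_l\in\mathcal P$ and a density $\pi_l$ that solves the stationary Fokker--Planck equation. Start with $\pi_1=p_*$ and $b_1=(2p_*)^{-1}\nabla\cdot(p_*g_0g_0^T)$, where divergences are taken by rows.

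Given $b_l$ and $\pi_l$, let $L_l$ be the closed-loop generator in the variables $y=(y_0,\dots,y_{l-1})$, and let $G$ be its noise matrix. Add the next stage and set $\zeta=y_l-b_l(y)$. Then $d\zeta=\beta\,dt+\Theta\,dW$, where
\[
\Theta=g_l-(\nabla b_l)G,\quad\beta=b_{l+1}-L_lb_l-(\zeta\cdot\nabla_{y_{l-1}})b_l.
\]
Choose $b_{l+1}$ so that
\begin{equation}\label{eq:beta}
\beta=\frac{\nabla_{y_{l-1}}\pi_l}{\pi_l}+\frac{\nabla_y\cdot(\pi_l\Theta G^T)}{\pi_l}+\frac{\nabla_\zeta\cdot(\gamma\Theta\Theta^T)}{2\gamma}.
\end{equation}
In the coordinates $(y,\zeta)$ the new generator is
\[
L_l+\zeta\cdot\nabla_{y_{l-1}}+\Theta G^T\!:\!\nabla_\zeta\nabla_y+\tfrac12\Theta\Theta^T\!:\!\nabla_\zeta^2+\beta\cdot\nabla_\zeta.
\]
Apply it to a test function and integrate against $\pi_{l+1}=\pi_l\gamma(\zeta)$. The first term gives zero. After integration by parts and use of $\zeta\gamma=-\nabla\gamma$, the next three terms cancel the three terms of \eqref{eq:beta}, in order. Both $b_{l+1}$ and $\log\pi_{l+1}$ lie in $\mathcal P$.

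Under $\pi_{r_i}$, the variables $y_l-b_l$ are independent Gaussians, independent of $y_0$. This gives the moment bounds, so the superposition principle applies. The coefficients are locally Lipschitz. By uniqueness, the strong solution started from $\pi_{r_i}$ is therefore global and stationary. Draw the initial values independently.
\end{proof}

Let $\mu^y=N^{-1}\sum_i\delta_{y_0^i}$, and let $\Delta_l^i=z_l^i-y_l^i$, with $\Delta_0^i$ lifted continuously to $\mathbb R^d$. For a gain $\kappa\ge1$ and a bounded auxiliary input $f^i$, apply
\begin{equation}\label{eq:u}
u^i=b^i(y^i)-\sum_{l<r_i}\binom{r_i}{l}\kappa^{r_i-l}\Delta_l^i+f^i.
\end{equation}
With $\eta_l^i=\kappa^{r_i-l}\Delta_l^i$ for $0\le l\le r_i$, this reads $\sum_l\binom{r_i}l\eta_l^i=f^i$.

\begin{lemma}\label{lem:track}
Let $m\ge2$. If $\kappa$ exceeds a constant depending on $m$, then for every set $I$ of systems
\[
\limsup_{t\to\infty}\sum_{i\in I}\E|\eta^i|^m\le C_m\limsup_{t\to\infty}\sum_{i\in I}\E|f^i|^m.
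\]
If $f^i=0$, then $\E|\eta^i|^m\to0$ exponentially.
\end{lemma}
\begin{proof}
For $l<r_i$, the drift of $\eta_l^i$ is $\kappa\eta_{l+1}^i$. By the triangular structure, its noise coefficient is at most $C\sum_{a\le l}|\eta_a^i|$. Let $V$ be the $m/2$-th power of a quadratic Lyapunov function for the companion matrix of $(s+1)^{r_i}$. It\^o's formula and Young's inequality give
\[
\tfrac d{dt}\E V\le-(c\kappa-C_m)\E V+C_m\kappa\,\E|f^i|^m.
\]
Sum over $i$, integrate, and recover $\eta_{r_i}^i$ from \eqref{eq:u}.
\end{proof}

Thus, with all $f^i=0$, the law of every position converges to $p_*$ with no residual. The power is bounded, and
\begin{equation}\label{eq:base}
\mathcal E=\E\|\Pi_K(\mu^y-p_*)\|_2^2\lesssim K^d/N.
\end{equation}

\begin{remark}
The noise need not be measured. Let $G$ be the full noise matrix of a system and $P=G^+G$. The state path determines $\int P\,dW$. With an artificial Wiener process $W'$, L\'evy's theorem shows that $d\widetilde W=P\,dW+(\mathrm{Id}-P)\,dW'$ defines a Wiener process, and $G\,d\widetilde W=G\,dW$. Driving the model by $\widetilde W$ gives the same closed-loop law.
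\end{remark}

\subsection{Density feedback}
Let $I$ be the class of systems of length $r$, and put $n=N_r$ and $M=n^2/N$. Choose a bandwidth $\lambda$ and a cutoff $0\le K_1\le K$. Define
\[
F=\frac Nn\,\Gamma\big[\mu-p_*-\Pi_{K_1}(\mu^y-p_*)\big].
\]
The modes up to $K_1$ are held at their reference values. They contribute little to the error, but cancelling them could require large displacements. Let
\[
Q(s)=(1+s)^{1-2r}\sum_{l<r}\binom{2r-1}ls^l.
\]
Then $1-Q(s)=s^rS(s)$, where $S$, like $Q$, is a polynomial of degree less than $r$ divided by $(1+s)^{2r-1}$. Rational functions of $\partial_t$ denote causal filters started at rest. Set $f^i=0$ for $i\notin I$, and
\begin{equation}\label{eq:ctrl}
\begin{aligned}
v&=-(\partial_t+\kappa)^rQ(\partial_t/\lambda)(F-H),\\
\bar v&=v\min\{1,\kappa^{1/4}/\|v\|_\infty\},\\
H&=(\partial_t+\kappa)^{-r}\bar v,\\
f^i&=\bar v(y_0^i)/p_*(y_0^i),\qquad i\in I.
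\end{aligned}
\end{equation}
This has the structure of internal model control \cite{imc}: $H$ predicts the effect of the broadcast field $\bar v$ on $F$. All fields lie in $\nabla\mathcal T$, and the filters are proper and stable. Given the $y^i$, the closed loop is globally Lipschitz, hence well posed. Since $F$ and $H$ are bounded, so is $v$, for each choice of parameters.

\begin{theorem}\label{thm:upper}
Let $j=0$, or let $0<j<r$ with all $r_i=r$ and $g_l^i=0$ for $l<j$. There are constants $A$ and $B_0$ with the following property. Suppose that $\kappa=A\kappa_0$ and
\begin{equation}\label{eq:par}
\begin{gathered}
K^2\le\kappa_0,\qquad\kappa\le\lambda,\\
K^d\lambda^{2(r-j)-1}\le M\le\kappa_0^{d+4R},\\
\kappa_0^{2r}\sum_{K_1<|k|_\infty\le K}|k|^{-2}\lesssim M.
\end{gathered}
\end{equation}
Then the control \eqref{eq:u}, \eqref{eq:ctrl} has power at most $B_0$, and
\begin{equation}\label{eq:upper}
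\limsup_{t\to\infty}\E\|\Pi_K(\mu-p_*)\|_2^2\lesssim\frac{MK^2}{N\lambda^{2r}}+\frac{K_1^d}N.
\end{equation}
\end{theorem}

\begin{proof}
Fix $q=2+2d+8R(d+4R)$, and write
\[
\lt\xi=\limsup_{t\to\infty}\big(\E\|\xi(t)\|_q^q\big)^{1/q}.
\]
In Steps 1--4 the constants do not depend on $A$. By \eqref{eq:par}, $K\le\kappa^{1/2}$ and $K^d/n\le K^d/M\le1/\kappa$.

\emph{Step 1: differentiating the density.}
Let $\Psi_0^i\phi=\phi(z_0)$, and let $\Psi_{l+1}^i\phi$ be the It\^o drift of $\Psi_l^i\phi$ along \eqref{eq:sys}. For $1\le l\le r_i$,
\begin{equation}\label{eq:psi}
\Psi_l^i\phi=z_l\cdot\nabla\phi(z_0)+\sum_{2\le|\alpha|\le2l}c_{l\alpha}^i(z)\,\partial^\alpha\phi(z_0),
\end{equation}
where $c_{l\alpha}^i\in\mathcal P$ depends only on those $z_a$ for which
\begin{equation}\label{eq:weight}
|\alpha|+2a\le2l+1.
\end{equation}
In particular $a<l$. This is clear for $l=1$. For the induction, take a term of order $|\alpha|$ whose coefficient depends on $z_0,\dots,z_a$. It\^o's formula replaces the pair $(|\alpha|,a)$ by pairs bounded by $(|\alpha|,a+1)$, $(|\alpha|+1,\max\{a,1\})$ or $(|\alpha|+2,a)$. Each satisfies \eqref{eq:weight} for $l+1$.

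Let $L_i$ be the generator of $y^i$. For every $l\ge1$, $L_i^l\phi$ is a combination of the $\partial^\alpha\phi(y_0)$, $1\le|\alpha|\le2l$, with coefficients in $\mathcal P$. Its mean is zero by stationarity. With $\tilde\phi=\phi-\Pi_{K_1}\phi$, define for $0\le l\le r$
\begin{align*}
X_l(\phi)&=\frac1n\sum_{i\in I}\big[\Psi_l^i\phi(z^i)-\Psi_l^i\phi(y^i)\big],\\
Y_l(\phi)&=\frac1n\sum_{i=1}^N\big[L_i^l\tilde\phi(y^i)-\E L_i^l\tilde\phi(y^i)\big],\\
D_l&=\Gamma X_l+\Gamma Y_l-\partial_t^lH.
\end{align*}
The difference $F-H-D_0$ comes from the systems outside $I$, so $\lt{F-H-D_0}=0$ by Lemma \ref{lem:track}. Moreover,
\begin{equation}\label{eq:chain}
dD_l=D_{l+1}\,dt+dZ_l,\qquad l<r,
\end{equation}
with martingales $Z_l$. Put $U=\sum_{l=0}^r\binom rl\kappa^{r-l}D_l$.

\emph{Step 2: sampling estimates.}
Let $I'$ be $I$ or the whole population. Suppose the functions $h_i$ have uniform polynomial growth, $\|\chi\|_2\le\varrho$, and $\|\chi\|_\infty\lesssim K^{d/2}\varrho$. Lemma \ref{lem:model}, Rosenthal's inequality and $K^d\le|I'|$ give
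\begin{equation}\label{eq:sample}
\Big\|\sum_{i\in I'}(1-\E)\big[h_i(y^i)\chi(y_0^i)\big]\Big\|_{L^m(\mathbb P)}\le C_m|I'|^{1/2}\varrho.
\end{equation}
Take $\chi=\partial^\alpha\tilde\phi_x$. Since $\|\tilde\phi_x\|_2^2\lesssim M\kappa_0^{-2r}$ by \eqref{eq:par}, we obtain
\begin{equation}\label{eq:Y}
\kappa^{r-l}\lt{\Gamma Y_l}\lesssim\kappa^{r-l}K^{2l}\kappa_0^{-r}\le A^r.
\end{equation}

Let $w_i$ be a fixed power of $1+\sum_{l\ge1}|y_l^i|$. Choose it to dominate, up to a constant, the coefficients in Step 1 and their first derivatives within a bounded distance of $y^i$. At a given time, let $\mathcal G$ be the event that, for both choices of $I'$,
\begin{gather*}
\sup_x\frac1{|I'|}\sum_{i\in I'}w_i^2\,\omega(x-y_0^i)\le C,\\
\|\Pi_{2K}\nu-1\|_\infty\le\kappa^{-1/4},\qquad\nu:=\frac1n\sum_{i\in I}\frac{\delta_{y_0^i}}{p_*(y_0^i)}.
\end{gather*}
Apply \eqref{eq:sample} to translates of $\omega$ and of the Dirichlet kernel. The fluctuations at each point are $O(\kappa^{-1/2})$ in every $L^m(\mathbb P)$. We pass to the suprema by a grid of $O(K^d)$ points and \eqref{eq:kernel} in the first line, and by \eqref{eq:bern} in the second. For a large fixed $C$ this gives $\mathbb P(\mathcal G^c)\le C_mK^d\kappa^{-m/4}$. On $\mathcal G$, Jensen's inequality gives, for $1\le s\le q$,
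\begin{equation}\label{eq:MZ}
\frac1{|I'|}\sum_{i\in I'}w_i^2\,(\omega*|\psi|)^s(y_0^i)\lesssim\|\psi\|_s^s.
\end{equation}

Let $\mathcal B_i=\{|\eta^i|>\kappa^{1/3}\}$. Saturation ensures $|f^i|\lesssim\kappa^{1/4}$. By Lemma \ref{lem:track}, for large $t$ we have $\|\eta^i\|_{L^m(\mathbb P)}\le C_m\kappa^{1/4}$ and $\mathbb P(\mathcal B_i)\le C_m\kappa^{-m/12}$. Outside $\mathcal B_i$,
\[
|\Delta_l^i|\le1\quad(l<r_i),\qquad K|\Delta_0^i|\le\kappa^{-1/6}.
\]

Every summand in Steps 3 and 4 is at most a fixed power of $\kappa$ times a fixed polynomial in $w_i$ and $|\eta^i|$. Fix $m$ large, and then take $A$ large enough for Lemma \ref{lem:track}. By Cauchy--Schwarz, the $i$-th summand restricted to $\mathcal G^c\cup\mathcal B_i$ is then $O(1)$ in $L^q(\mathbb P)$ for large $t$. We add these \emph{exceptional terms} by Minkowski's inequality, so no union bound over $i$ is needed.

\emph{Step 3: the prediction error is small.}
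Let $\phi\in\mathcal T$ with $\|\nabla\phi\|_{q'}\le1$, and put $\phi_i^*=(\omega*|\nabla\phi|)(y_0^i)$. For $i\in I$ and $0\le l\le r$, we claim that outside $\mathcal B_i$
\begin{multline}\label{eq:mis}
\big|\kappa^{r-l}[\Psi_l^i\phi(z^i)-\Psi_l^i\phi(y^i)]-\eta_l^i\cdot\nabla\phi(y_0^i)\big|\\
\lesssim A^{-1/6}w_i|\eta^i|\phi_i^*.
\end{multline}
By \eqref{eq:psi} and \eqref{eq:bern}, there are three kinds of terms, each carrying a factor at most $Cw_i\phi_i^*$.
\begin{itemize}
\item Changing $y_a$ to $z_a$ in $c_{l\alpha}^i$ gives $\kappa^{r-l}K^{|\alpha|-1}|\Delta_a^i|$. By \eqref{eq:weight}, this is at most $(K^2/\kappa)^{l-a}|\eta_a^i|$, with $l-a\ge1$.
\item For $l\ge1$, moving the argument of $\partial^\alpha\phi$ with the coefficient frozen at $y^i$ gives $\kappa^{r-l}K^{|\alpha|}|\Delta_0^i|\le(K^2/\kappa)^l|\eta_0^i|$.
\item The product $\Delta_l^i\cdot[\nabla\phi(x^i)-\nabla\phi(y_0^i)]$, or the Taylor remainder if $l=0$, gives $K|\Delta_0^i||\eta_l^i|\le\kappa^{-1/6}|\eta_l^i|$.
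\end{itemize}
Since $K^2/\kappa\le1/A$ and $\kappa\ge A$, this proves \eqref{eq:mis}.

Multiply \eqref{eq:mis} by $\binom rl$, sum over $l$, and average over $I$. On $\mathcal G$, H\"older's inequality and \eqref{eq:MZ} bound the right-hand side by $CA^{-1/6}(n^{-1}\sum_I|\eta^i|^q)^{1/q}$. The main terms add up to
\[
\frac1n\sum_{i\in I}f^i\cdot\nabla\phi(y_0^i)=\int(\bar v\cdot\nabla\phi)\,\Pi_{2K}\nu.
\]
On $\mathcal G$, this differs from $\int\bar v\cdot\nabla\phi$ by at most $\kappa^{-1/4}\|v\|_q$. Next, Lemma \ref{lem:track}, \eqref{eq:bern} and \eqref{eq:MZ} give
\begin{equation}\label{eq:eta}
\limsup_{t\to\infty}\Big(\frac1n\sum_{i\in I}\E|\eta^i|^q\Big)^{1/q}\lesssim\lt v+1,
\end{equation}
where the $1$ accounts for exceptional terms. Since $(\partial_t+\kappa)^rH=\bar v$, we conclude from \eqref{eq:dual} and \eqref{eq:Y} that
\begin{equation}\label{eq:U}
\lt U\lesssim A^{-1/6}\lt v+A^r.
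\end{equation}

\emph{Step 4: the filtered noise.}
If $l<j$, then $Z_l=0$, because $\Psi_l^i\phi$ depends only on noiseless stages. Let $l\ge j$. The noise coefficients of $\Psi_l^i\phi$ and $L_i^l\phi$ contain only derivatives of $\phi$ of orders $1,\dots,2(l-j)+1$. This is immediate for $j=0$. For $j>0$ it follows from \eqref{eq:weight}, since $L_i^l\phi=\Psi_l^i\phi(y)$ and only the stages $a\ge j$ are noisy.

The $W^i$ are independent, and $\|\nabla\phi_x\|_2^2+\|\nabla\tilde\phi_x\|_2^2\lesssim K^d$. Hence \eqref{eq:bern}, \eqref{eq:MZ} and \eqref{eq:par} bound the quadratic variation, for large $t$ and uniformly in $x$, by
\begin{equation}\label{eq:qv}
\Big\|\frac{d[Z_l(x)]}{dt}\Big\|_{L^{q/2}(\mathbb P)}\lesssim\frac N{n^2}K^{4(l-j)+d}\le\lambda^{1-2(r-l)}.
\end{equation}
The exceptional terms contribute only $O(N/n^2)$ here.

By \eqref{eq:chain}, in the sense of distributions on $t>0$,
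\[
(\partial_t+\kappa)^rD_0=U+\sum_{0\le l<a\le r}\binom ra\kappa^{r-a}\partial_t^{a-1-l}\dot Z_l.
\]
Apply $T(\partial_t/\lambda)$ with $T=Q$ or $T=S$. Initial values produce exponentially decaying terms. The kernel acting on $U$ has bounded $L^1$ norm. Each $s^{a-1-l}T(s)$ is strictly proper and $\kappa\le\lambda$, so the kernel acting on $dZ_l$ is at most $C\lambda^{r-l}e^{-\lambda t/2}$. Its squared $L^2$ norm is $O(\lambda^{2(r-l)-1})$. The Burkholder--Davis--Gundy inequality and \eqref{eq:qv} now give
\begin{equation}\label{eq:filter}
\lt{(\partial_t+\kappa)^rT(\partial_t/\lambda)(F-H)}\lesssim\lt U+1.
\end{equation}

\emph{Step 5: closing the loop.}
Take $T=Q$ in \eqref{eq:filter} and use \eqref{eq:U}. This gives $\lt v\le CA^{-1/6}\lt v+CA^r$. Fix $A$ with $CA^{-1/6}\le\frac12$. Since $\lt v$ is finite, $\lt v+\lt U\lesssim1$. As $|z_l^i|\le|y_l^i|+|\eta^i|$ for $l\ge1$, the power bound follows from \eqref{eq:eta} and Lemmas \ref{lem:model} and \ref{lem:track}.

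By \eqref{eq:ctrl} and $1-Q=s^rS$,
\begin{align*}
F={}&\lambda^{-r}\Big(\frac{\partial_t}{\partial_t+\kappa}\Big)^r(\partial_t+\kappa)^rS(\partial_t/\lambda)(F-H)\\
&+(\partial_t+\kappa)^{-r}(\bar v-v).
\end{align*}
The filter $\partial_t/(\partial_t+\kappa)$ has gain at most $2$ for $\lt\cdot$. By \eqref{eq:filter}, the first term is therefore $O(\lambda^{-r})$. For the second, \eqref{eq:bern} gives
\[
\|\bar v-v\|_2^2\le\kappa^{-(q-2)/4}\|v\|_\infty^q\lesssim\kappa^{d/2-(q-2)/4}\|v\|_q^q.
\]
This is at most $C\lambda^{-2r}\|v\|_q^q$, by the choice of $q$ and $\lambda\le M\le\kappa^{d+4R}$. Thus $\limsup_t\E\|F\|_2^2\lesssim\lambda^{-2r}$. Finally,
\[
\|\Pi_K(\mu-p_*)\|_2\lesssim\frac{nK}N\|F\|_2+\|\Pi_{K_1}(\mu^y-p_*)\|_2.
\]
The last term has mean square $O(K_1^d/N)$, and $n^2/N^2=M/N$. This proves \eqref{eq:upper}.
\end{proof}

\section{Optimal accuracy of density control}\label{sec:opt}
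We now show that no control does better. In this section constants may also depend on $B$.

\begin{lemma}\label{lem:lower}
Let the noise enter at stage $j$. There is $c_0>0$ such that every control with power at most $B$ and $\mathcal E\le\frac18$ satisfies, for $0<\tau\le c_0K^{-2}$,
\begin{equation}\label{eq:lower}
\sqrt{\mathcal E}\ge c\Big(\frac{K^{d+2}\tau^{2j+1}}N\Big)^{1/2}-CK\sum_r\frac{N_r}N\tau^r.
\end{equation}
\end{lemma}
\begin{proof}
Fix $t$. Let $\hat z^i$ solve \eqref{eq:sys} from $z^i(t)$ with the same noise and zero input. Let $\hat x^i$ be its position at time $t+\tau$, and let $\hat\mu$ be the empirical measure of these positions. Distances are computed after lifting the paths to $\mathbb R^d$.

\emph{Effect of the control.}
The variable $\delta_l=\tau^l(z_l^i-\hat z_l^i)$ has drift $\delta_{l+1}/\tau$, where $\delta_{r_i}=\tau^{r_i}u^i$. Its noise coefficient is at most $C\sum_{a\le l}|\delta_a|$. By Gronwall's inequality,
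\begin{equation}\label{eq:move}
\E|x^i(t+\tau)-\hat x^i|^2\lesssim\tau^{2r_i-1}\int_t^{t+\tau}\E|u^i|^2ds.
\end{equation}
Since $\|\nabla J\|_1\lesssim K$, Cauchy--Schwarz and \eqref{eq:budget} give
\begin{equation}\label{eq:effect}
\big\langle\|J*(\mu(t+\tau)-\hat\mu)\|_1\big\rangle\lesssim K\sum_r\frac{N_r}N\tau^r.
\end{equation}

\emph{Effect of the noise.}
Write $\E_t$ for expectation given $\mathcal F_t$. The $\hat x^i$ are conditionally independent. Let $\check x^i$ be conditionally independent copies, and put $\xi_i=J(\cdot-\hat x^i)-J(\cdot-\check x^i)$. Symmetrization and Khintchine's inequality at each point give
\begin{equation}\label{eq:sym}
\E_t\|J*(\hat\mu-p_*)\|_1\gtrsim\frac1N\E_t\int\Big(\sum_i\xi_i^2\Big)^{1/2}.
\end{equation}

Call $i$ \emph{slow} if $\sum_{1\le l<r_i}|z_l^i(t)|^2\le16B$. Integrating the chain gives
\[
\hat x^i=\sum_{l<r_i}\Big[\frac{\tau^l}{l!}z_l^i(t)+\int_t^{t+\tau}\frac{(t+\tau-s)^l}{l!}g_l^i(\hat z^i)\,dW^i\Big].
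\]
For slow $i$, freeze $g_j^i$ at time $t$ and drop the integrals with $l>j$. The resulting error is $O(\tau^{j+1})$ in conditional $L^2$. Hence $\tau^{-j-1/2}(\hat x^i-\check x^i)$ is within $O(\sqrt\tau)$ of a centered Gaussian whose covariance is comparable to the identity. Also $\E_t|\hat x^i-x^i(t)|^2\lesssim\tau$.

Let $\mathcal A_i$ be the event that $c\le\tau^{-j-1/2}|\hat x^i-\check x^i|\le C$ and that both points lie within $1/K$ of $x^i(t)$. For suitable $c,C$ and small $c_0$, its conditional probability is at least $\frac12$. Put $\epsilon=K^{d+2}\tau^{2j+1}$. On $\mathcal A_i$, Parseval's identity and \eqref{eq:kernel} give
\begin{equation}\label{eq:xi}
\|\xi_i\|_2^2\gtrsim\epsilon,\qquad\xi_i^2\lesssim\epsilon\,\omega(\cdot-x^i(t)).
\end{equation}

Consider the $\mathcal F_t$-measurable event that
\[
\|\Pi_K(\mu(t)-p_*)\|_2\le1,\quad\sum_i\sum_{1\le l<r_i}|z_l^i(t)|^2\le8BN.
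\]
By Markov's inequality, its probability averaged over $[0,T]$ is at least $\frac12$ for all large $T$. On this event at least $N/2$ systems are slow, and $\|\omega*\mu(t)\|_2\lesssim\|J*\mu(t)\|_2\lesssim1$ by \eqref{eq:kernel}. By \eqref{eq:xi}, the function $\Xi=\sum_{i\text{ slow}}1_{\mathcal A_i}\xi_i^2$ then satisfies $\E_t\int\Xi\gtrsim N\epsilon$ and $\int\Xi^2\lesssim(N\epsilon)^2$. H\"older's inequality yields
\[
\E_t\int\Xi^{1/2}\ge\frac{(\E_t\int\Xi)^{3/2}}{(\E_t\int\Xi^2)^{1/2}}\gtrsim(N\epsilon)^{1/2}.
\]
Insert this in \eqref{eq:sym}, average over $t$, and subtract \eqref{eq:effect}. Since $\|J*e\|_1\le\|\Pi_Ke\|_2$, we obtain \eqref{eq:lower}.
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Let the noise enter at stage $0$. There is a constant $B_0$ such that, for each fixed $B\ge B_0$, all $N,K\ge1$ and every composition $(N_r)$,
\[
\mathcal E_*\asymp\frac{K^{d+2}}{N\Lambda},
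\]
where
\[
\Lambda=\max\{K^2,\lambda_1,\dots,\lambda_R\},\qquad\lambda_r=\Big(\frac{N_r^2}{NK^d}\Big)^{\frac1{2r-1}}.
\]
This is the law \eqref{eq:law}. Among controls for which the processes $z^1,\dots,z^N$ are independent, the optimal error is of order $K^d/N$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} If $\Lambda\le A^2K^2$, use \eqref{eq:base}. Otherwise choose $r$ with $\lambda_r=\Lambda$, and set
\[
\lambda=\Lambda,\qquad\kappa_0=\max\{K^2,\lambda^{1/2}\},\qquad K_1=K^3/\lambda.
\]
Then $M=K^d\lambda^{2r-1}$, and the first two lines of \eqref{eq:par} hold with $j=0$. The sum in the third line is $O(K^d)$. If $\kappa_0=\lambda^{1/2}$ this suffices, since $\lambda^rK^d\le M$. The sum is also at most
\[
CK^{d-1}\sum_{|k|_\infty>K_1}|k|^{-d-1}\lesssim K^{d-1}/K_1=K^{d-4}\lambda.
\]
If $\kappa_0=K^2$ this suffices, since $K^{4r-4}\le\lambda^{2r-2}$. So Theorem \ref{thm:upper} applies, and both terms in \eqref{eq:upper} are at most $K^{d+2}/(N\lambda)$.

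\emph{Lower bound.} Since $J\ge0$, every configuration satisfies $\|J*\mu\|_2^2\ge\|J\|_2^2/N\gtrsim K^d/N$; this is the classical argument of \cite{montgomery}. It proves the claim when $K^d/N$ exceeds a large constant. In the remaining case the claimed order is bounded, so we may assume $\mathcal E\le\frac18$. Note that
\[
K\frac{N_r}N\tau^r=\Big(\frac{K^{d+2}\tau}N\Big)^{1/2}(\lambda_r\tau)^{r-1/2}.
\]
Lemma \ref{lem:lower}, with $\tau$ a small constant times $1/\Lambda$, gives the claim.

\emph{Independent systems.} The upper bound is \eqref{eq:base}. For the lower bound, write $\operatorname{Var}$ for the variance of an $L^2$-valued random variable. Independence gives
\[
\E\|J*(\mu-p_*)\|_2^2\ge N^{-2}\sum_i\operatorname{Var}J(\cdot-x^i).
\]
Also $\operatorname{Var}J(\cdot-\hat x^i)\ge\frac12\E\|\xi_i\|_2^2$ and $\|\nabla J\|_2^2\lesssim K^{d+2}$. By \eqref{eq:xi}, the $i$-th variance at time $t+\tau$ is at least
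\[
K^{d+2}\big[c\tau\,\mathbb P(i\text{ slow})-C\,\E|x^i(t+\tau)-\hat x^i|^2\big].
\]
Average over $i$ and $t$, using \eqref{eq:budget} and \eqref{eq:move}. This gives $\mathcal E\ge K^{d+2}(c\tau-C\tau^2)/N$. Take $\tau$ to be a small constant times $K^{-2}$.
\end{proof}

\begin{remark}
The class of length $r$ improves the order of the error over sampling exactly when $N_r\gg\sqrt N\,K^{d/2+2r-1}$. At fixed $K$, a class much larger than $\sqrt N$ can thus cancel most of the fluctuation of the entire population. If all $r_i=r$, then $\mathcal E_*\asymp K^2(K^d/N)^{2r/(2r-1)}$ up to $K=N^{1/(d+4r-2)}$. At finer resolutions, cooperation gains at most a constant factor.
\end{remark}

\begin{remark}
The simulation in \cite{source} uses a kernel density estimate of fixed bandwidth. Let $\vartheta$ be a fixed periodic Gaussian kernel, and let all $r_i=r$ in Theorem \ref{thm:main}. Then the optimal value of $\langle\|\vartheta*(\mu-p_*)\|_2^2\rangle$ is $N^{-2r/(2r-1)}$ up to a power of $\log N$. For the lower bound take $K=1$. For the upper bound take $K$ to be a large multiple of $\sqrt{\log N}$, so that the remaining modes are negligible.
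\end{remark}

\begin{theorem}[Degenerate noise]\label{thm:deg}
Let all systems have length $r$, and let the noise enter at stage $j$, where $1\le j<r$. There is a constant $B_0$ such that, for each fixed $B\ge B_0$ and all $1\le K\le N^{1/(d+4r)}$,
\[
\mathcal E_*\asymp K^2\big(K^d/N\big)^{\frac{2r}{2(r-j)-1}}.
\]
\end{theorem}
\begin{proof}
Here $M=N$. Set $K_1=0$ and
\[
\lambda=(N/K^d)^{\frac1{2(r-j)-1}},\qquad\kappa_0=(N/K^d)^{\frac1{2r}}.
\]
The claimed order is $K^2\lambda^{-2r}$. We have $\kappa_0\ge N^{2/(d+4r)}\ge K^2$, and $\lambda/\kappa_0\to\infty$ as $N\to\infty$, uniformly in $K$. Hence \eqref{eq:par} holds for large $N$, and Theorem \ref{thm:upper} gives the upper bound. For bounded $N$, use \eqref{eq:base}.

Since $K^2\lambda^{-2r}\le1$, we may assume $\mathcal E\le\frac18$ for the lower bound. With $\tau=\theta/\lambda$, Lemma \ref{lem:lower} gives $\sqrt{\mathcal E}\ge K\lambda^{-r}(c\theta^{j+1/2}-C\theta^r)$. As $r>j+\frac12$, a small constant $\theta$ completes the proof.
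\end{proof}

\section{Density control of mobile robots}\label{sec:robots}
We specialize to the nonholonomic robots of \cite{source} on the two-dimensional torus, with isotropic noise and no noise acting directly on the heading. After the torque feedback used there, each robot obeys
\begin{align*}
dx&=T(\theta)v\,dt+\sigma_1\,dW_1,\qquad d\theta=v_2\,dt,\\
dv&=a\,dt+\sigma_2T(\theta)^{-1}dW_2,\\
T(\theta)&=\begin{bmatrix}\cos\theta&-\ell\sin\theta\\ \sin\theta&\ell\cos\theta\end{bmatrix},\qquad\ell\ne0.
\end{align*}
With $z_1=Tv$ and $u=v_2T'v+Ta$, this is \eqref{eq:sys} with $d=r=2$. The budget, which we take fixed and large enough, limits the velocity $z_1$ and the commanded acceleration $u$.

If $\sigma_1>0$, Theorem \ref{thm:main} gives
\[
\mathcal E_*\asymp\min\{K^{14/3}N^{-4/3},\ K^2/N\},
\]
with the transition at $K\asymp N^{1/8}$. Now replace $n\le N/2$ of the robots by velocity-controlled ones with the same position noise. For $K\le N^{1/8}$, the order of the error improves exactly when $n\gg(NK)^{2/3}$, and it then becomes $K^6/n^2$. If instead all robots are of second order with $\sigma_1=0<\sigma_2$, Theorem \ref{thm:deg} gives $\mathcal E_*\asymp K^{10}/N^4$ for $K\le N^{1/10}$.

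\section{Conclusion}
We found the optimal order of the density error for heterogeneous strict-feedback systems on the torus, under nondegenerate position noise and a fixed, sufficiently large power budget. It is attained by backstepping on invariant densities together with a saturated density feedback. For degenerate noise, we found the order for chains of equal length up to $K=N^{1/(d+4r)}$. Finer resolutions in that case, reflecting boundaries, and unknown noise coefficients remain open.

\end{document}
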